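\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{A Closed-Form Decentralized Tube Controller for Unknown Systems\\ Whose Input Matrices Have Nonzero Principal Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatiotemporal tube controllers solve temporal reach-avoid-stay tasks for unknown systems in closed form, provided that the symmetric part of each input matrix is definite and of known sign. This paper shows that neither definiteness nor sign information is needed. We construct one explicit, time-varying, memoryless law in which each channel uses only its own states, its own tube, its index and the number of channels. For square pure-feedback systems with unconstrained inputs, and errors that start inside their bounds, the law keeps the output in a prescribed box-shaped tube under every bounded disturbance, provided that no principal minor of the input matrices vanishes. Almost every constant matrix satisfies this condition. The result extends to nonaffine systems under a bi-Lipschitz version of it. For first-order systems, the input amplitude is optimal in the disturbance size up to a polylogarithmic factor. For integrators with a constant input matrix, the condition is necessary and sufficient if every subset of loops must also work alone. Invertibility is not enough: if the matrix has zero diagonal, arbitrarily small disturbances defeat every locally Lipschitz memoryless decentralized law.
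\end{abstract}

\section{Introduction}

A temporal reach-avoid-stay (T-RAS) task requires a system to reach a target at a given time while avoiding moving unsafe sets. Das, Basu and Jagtap \cite{DBJ} solve such tasks for unknown multi-input multi-output systems in two steps. They compute a spatiotemporal tube (STT), which is a moving box in the free space, and then confine the output to it by a closed-form law in the style of prescribed performance control \cite{BR14}. The law needs no model and has no internal state. It does need each input matrix $g$ to have a definite symmetric part of known sign. Thus the designer must know which actuator belongs to which output, in which direction it acts, and that the cross-coupling does not reverse this direction. A matrix as simple as $\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ is excluded.

Funnel control \cite{IRS,survey} has a similar restriction. The memoryless controller of Berger, Ilchmann and Ryan \cite{BIR} allows one unknown overall sign, in the spirit of Nussbaum \cite{Nuss}, but its high-gain property reduces to sign definiteness for linear systems. The relaxed controllability condition of \cite{ZHS} asks for definiteness after multiplication by an auxiliary matrix. The recent dither-based tracking scheme of \cite{WTP} concerns a single input.

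More general matrices have been treated with additional resources. Universal adaptive stabilizers handle linear minimum phase systems with any invertible high-frequency gain \cite{BW,IL}, and monitoring functions handle classes of nonlinear systems \cite{OPH}. These controllers are centralized and dynamic, and they do not prescribe the transient error. In decentralized control, the diagonal gains of Fisher and Fuller \cite{FF} and the time-varying laws of Anderson and Moore \cite{AM} are computed from a model, while the growing diagonal gains of \cite{Sun} require an H-matrix condition.

This leaves the question of whether prior knowledge of the input directions is the price of a closed-form law that works channel by channel. We show that it is not. We keep the architecture of \cite{DBJ} and replace its logarithmic barrier by explicit functions $\psi_1,\dots,\psi_n$ that depend only on the number $n$ of channels. The resulting controller works whenever the principal minors of the input matrices do not vanish, whatever their $2^n-1$ signs may be (Theorem \ref{th:main}). A constant matrix with independent standard Gaussian entries satisfies this condition with probability one, while its symmetric part is definite with probability at most $2^{1-n}$. We also bound the input of first-order systems (Corollary \ref{cor:amp}) and prove two converse results for integrators with a constant input matrix (Theorems \ref{th:integrity} and \ref{th:volume}).

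Two ingredients of the construction are classical. The use of a periodic function of a ramped output to overcome an unknown sign is due to Drakunov and \"Ozg\"uner \cite{DO,Dra}. The elimination of channels one at a time by widely separated gains underlies \cite{FF} and Utkin's hierarchy of controls \cite{Utkin}. The difficulty here is that no bound on the plant is known, so stronger gains must switch on near the tube boundary. A continuous memoryless law then has transition regions in which the gains of different channels are comparable and the hierarchy fails, and a disturbance may hold a channel in such a region. The new step is to make these regions oscillate faster than the plant can move, yet slowly enough for the hierarchy to settle between crossings. An integral estimate for the hierarchy then limits the effect of each crossing.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
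We write $\R_0^+=[0,\infty)$ and $[a;b]=\{a,\dots,b\}$. Throughout, $\norm{\cdot}$ is the maximum norm. For $A\subseteq[1;n]$, the space $\R^A$ consists of the vectors indexed by $A$, and $v_A$ is the restriction of $v$ to $A$. For a matrix $g$, the principal submatrix with rows and columns in $A$ is $g_{AA}$. Its determinant is a principal minor. The length of an interval $I$ is $|I|$. Relations involving time derivatives hold almost everywhere.

\subsection{System Definition}
Consider the pure-feedback system
\begin{equation}\label{eq:sys}
\dot x_k=F_k(z_k,x_{k+1})+w_k(t),\quad k\in[1;N],\qquad x_{N+1}=u,\qquad y=x_1,
\end{equation}
where $x_k,u\in\R^n$, $z_k=(x_1,\dots,x_k)$, and the disturbances $w_k$ are measurable and bounded. The output space $\Y\subseteq\R^n$ is closed. \emph{Channel} $i$ consists of the input $u_i$ and the states $x_{1,i},\dots,x_{N,i}$. The maps $F_k$, the disturbance bounds and the constants in the following assumptions are all unknown.

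\begin{definition}\label{def:reg}
Let $Q\subseteq[1;n]$ and $M\ge1$. A map $H:\R^Q\to\R^Q$ is \emph{$M$-regular} if it is $M$-Lipschitz and, for every nonempty $A\subseteq Q$ and all $v,\bar v$ that agree outside $A$,
\[
\norm{H_A(v)-H_A(\bar v)}\ge \norm{v-\bar v}/M .
\]
\end{definition}

\begin{assumption}\label{as:lip}
For each $k$ and each compact $Z\subset\Y\times\R^{n(k-1)}$, there is $M$ such that $\norm{F_k(z,v)-F_k(\bar z,v)}\le M(1+\norm v)\norm{z-\bar z}$ for all $z,\bar z\in Z$ and $v\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:reg}
For each such $k$ and $Z$, there is $M$ such that $F_k(z,\cdot)$ is $M$-regular for all $z\in Z$.
\end{assumption}

\begin{remark}\label{rem:affine}
Let $F_k(z,v)=f_k(z)+g_k(z)v$ with $f_k,g_k$ locally Lipschitz, as in \cite{DBJ}. Then Assumption \ref{as:lip} holds. By continuity and compactness, Assumption \ref{as:reg} says exactly that \emph{no principal minor of $g_k(z)$ vanishes at any $z\in\Y\times\R^{n(k-1)}$}. Definiteness of $g_k+g_k^\top$ passes to principal submatrices, so it implies this condition.

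For a nonaffine $F_k$ that is $C^1$ in $v$, Assumption \ref{as:reg} holds if, on each $Z\times\R^n$, the Jacobian $\partial F_k/\partial v$ is bounded and its principal minors are bounded away from zero. Indeed, by Hadamard's global inverse theorem, each map $v_A\mapsto (F_k)_A(z,v)$ is then a diffeomorphism, and its inverse has a uniformly bounded derivative.
\end{remark}

\subsection{Problem Formulation}
We use the tasks and tubes of \cite{DBJ}.

\begin{definition}[T-RAS task]
Let a time $t_c>0$, an initial set $\mathbf S$, a target $\mathbf T$ and unsafe sets $\mathbf U(t)$ be given. The output satisfies the task if $y(0)\in\mathbf S$, $y(t_c)\in\mathbf T$, and $y(t)\in\Y\setminus\mathbf U(t)$ for $t\in[0,t_c]$.
\end{definition}

\begin{definition}[Tubes]
A \emph{tube} is a family of boxes $\mathbf B(t)=\prod_{i=1}^n[\gamma_{i,L}(t),\gamma_{i,U}(t)]\subseteq\Y$, $t\ge0$, whose boundary functions are bounded and Lipschitz and satisfy $\inf_t(\gamma_{i,U}-\gamma_{i,L})>0$. It is an \emph{STT} for the task if $\mathbf B(0)\subseteq\mathbf S$, $\mathbf B(t_c)\subseteq\mathbf T$, and $\mathbf B(t)\cap\mathbf U(t)=\emptyset$ for $t\in[0,t_c]$.
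\end{definition}

An STT in the sense of \cite{DBJ} has this form once it is held constant after $t_c$. An output that remains in an STT satisfies the task.

\begin{problem}\label{prob}
Given a tube, find one law of the form
\[
u_i(t)=\kappa_i\big(t,x_{1,i}(t),\dots,x_{N,i}(t)\big),\qquad i\in[1;n],
\]
that keeps the output in the tube, with bounded states and inputs, for all systems \eqref{eq:sys} satisfying Assumptions \ref{as:lip} and \ref{as:reg}. We call a law of this form \emph{memoryless} and \emph{decentralized}.
\end{problem}

As in \cite{DBJ,BR14}, the output must start inside the tube, and the auxiliary error bounds for $x_2,\dots,x_N$ must contain the initial errors.

\section{Construction of the Feedback Functions}

Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $j\ge1$ and $i\in[1;n]$, set
\[
m_j=(n+1)j,\qquad c_j=m_j!,\qquad K_{j,i}=(m_j+i)!,\qquad \Lambda_j=(m_j+n+1)!,\qquad \omega_{j,i}=\Lambda_j^{2i+2}.
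\]
For $t\in\R$ and $e\in(-1,1)$, define
\begin{align}
\chi_j(t,e)&=\chi\Big(\Lambda_j^2\big[\,2+\cos(\Lambda_j^4t)-4^j(1-|e|)\,\big]\Big),\label{eq:gate}\\
\psi_i(t,e)&=\sum_{j\ge1}K_{j,i}\,\chi_j(t,e)\,\sin\big(\omega_{j,i}(|e|+c_jt)\big).\label{eq:psi}
\end{align}
We call the $j$-th term \emph{layer} $j$, and $\chi_j$ its \emph{gate}. Note that
\begin{equation}\label{eq:off}
\chi_j(t,e)=0\quad\text{whenever}\quad 1-|e|\ge3\cdot4^{-j}.
\end{equation}
Hence the sum is locally finite and vanishes for $|e|\le1/4$. It follows that $\psi_i$ is smooth, and that it is bounded and Lipschitz on $\R\times[-a,a]$ for every $a<1$.

Each layer is a wave that travels toward the center of the tube at speed $c_j$. A scalar error is trapped by the wave for either sign of its gain, because reversing the gain only exchanges the stable and unstable phases. The first lemma expresses this in the frame moving with the wave.

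\begin{lemma}\label{lem:scalar}
Let $K,\omega>0$, and let $h:\R\to\R$ be continuous and strictly monotone with a zero in $[-K/2,K/2]$. Let $\eta$ be Lipschitz on a compact interval $I$, with $\dot\eta=h(v)+d$ and $v=K\sin(\omega\eta)$. Then
\[
\int_I|h(v)|\,dt\le\frac5\omega+2\int_I|d|\,dt.
\]
\end{lemma}

\begin{proof}
The function $p(s)=h(K\sin\omega s)$ has two zeros per period. It is positive on a fraction $\alpha\in[\frac13,\frac23]$ of the period and negative on the fraction $1-\alpha$. Let $V$ be continuous and piecewise linear, with slope $3(1-\alpha)$ where $p>0$ and slope $-3\alpha$ where $p<0$. Both slopes have modulus in $[1,2]$. The function $V$ is periodic, and
\[
\max V-\min V=3\alpha(1-\alpha)\,2\pi/\omega<5/\omega .
\]
Where $p(\eta)\ne0$, we have $\frac{d}{dt}V(\eta)=V'(\eta)(p(\eta)+d)\ge|p(\eta)|-2|d|$. Where $p(\eta)=0$, the same lower bound holds because $\dot\eta=d$ and $V$ is $2$-Lipschitz. Integrating over $I$ gives the claim.
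\end{proof}

The next lemma treats several coupled channels whose gates are fully open. Define
\[
C(M,1)=8M^2,\qquad C(M,\nu)=17M^3\,C(2M^3,\nu-1)\quad(\nu\ge2).
\]
For $M\ge1$, this quantity increases in both arguments.

\begin{lemma}\label{lem:multi}
Let $A\subseteq[1;n]$ have $\nu\ge1$ elements, and suppose that $m_j\ge C(M,\nu)$. Let $H:\R^A\to\R^A$ be $M$-regular with $\norm{H(0)}\le Mc_j$. Let $\eta:I\to\R^A$ be $\Lambda_j$-Lipschitz on a compact interval $I$, with
\[
\dot\eta=H(v)+d,\qquad v_i=K_{j,i}\sin(\omega_{j,i}\eta_i),\quad i\in A .
\]
Then
\[
\int_I\norm{H(v)}\,dt\le C(M,\nu)\,E,\qquad\text{where}\quad E:=\Lambda_j^{-4}+|I|+\int_I\norm d\,dt .
\]
\end{lemma}

\begin{proof}
We drop the index $j$ and use induction on $\nu$. Let $i=\max A$ and $A'=A\setminus\{i\}$, and write $v=(v',v_i)$. If $\nu=1$, the variable $v'$ is absent.

\smallskip\noindent\textit{Step (i): The strongest channel has enough authority.}
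For fixed $v'$, the scalar function $H_i(v',\cdot)$ is bi-Lipschitz. It is therefore strictly monotone and has a unique zero $a(v')$. Regularity gives
\begin{equation}\label{eq:zero}
|v_i-a(v')|\le M|H_i(v',v_i)| .
\end{equation}
Taking $v=0$ yields $|a(0)|\le M^2c$. Taking $v_i=a(\bar v')$ and using $H_i(\bar v',a(\bar v'))=0$ shows that $a$ is $M^2$-Lipschitz. Both $c$ and $\norm{v'(t)}$ are at most $(m+i-1)!$, and $m\ge4M^2$. Hence
\begin{equation}\label{eq:auth}
|a(v'(t))|\le2M^2(m+i-1)!\le K_i/2 .
\end{equation}

\noindent\textit{Step (ii): Estimate for the strongest channel.}
Divide $I$ into at most $1+\omega_i|I|$ intervals $J$ of length at most $1/\omega_i$. For $l\in A'$, we have $|\dot v_l|\le K_l\omega_l\Lambda\le\Lambda^2\omega_l\le\omega_i$. So $v'$ varies by at most $1$ on $J$. Fix $t_J\in J$ and let $h=H_i(v'(t_J),\cdot)$. On $J$,
\[
|H_i(v)-h(v_i)|\le M,\qquad |\dot\eta_i-h(v_i)|\le M+\norm d .
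\]
By \eqref{eq:auth}, Lemma \ref{lem:scalar} applies, and it gives $\int_J|H_i(v)|\le5/\omega_i+3M|J|+2\int_J\norm d$. Summing over $J$ and using $\omega_i\ge\Lambda^4$, we obtain
\begin{equation}\label{eq:top}
\int_I|H_i(v)|\,dt\le5\Lambda^{-4}+(5+3M)|I|+2\int_I\norm d\,dt\le8ME .
\end{equation}
This proves the case $\nu=1$.

\smallskip\noindent\textit{Step (iii): Elimination of the strongest channel.}
For $\nu\ge2$, define $\widehat H(v')=H_{A'}(v',a(v'))$. For linear $H$, this is the Schur complement. The map $\widehat H$ is $M^3$-Lipschitz, and $\norm{\widehat H(0)}\le Mc+M^3c\le2M^3c$.

Suppose that $v',\bar v'$ agree outside a nonempty set $D\subseteq A'$. Then $(v',a(v'))$ and $(\bar v',a(\bar v'))$ agree outside $D\cup\{i\}$, and $H_i$ vanishes at both points. Regularity of $H$ on $D\cup\{i\}$ gives
\[
\norm{\widehat H_D(v')-\widehat H_D(\bar v')}\ge\norm{v'-\bar v'}/M .
\]
Thus $\widehat H$ is $2M^3$-regular.

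By \eqref{eq:zero}, $\norm{H_{A'}(v)-\widehat H(v')}\le M^2|H_i(v)|$. Therefore $\dot\eta_{A'}=\widehat H(v')+\hat d$, where \eqref{eq:top} gives $\int_I\norm{\hat d}\le\int_I\norm d+8M^3E$. The induction hypothesis yields
\[
\int_I\norm{\widehat H(v')}\,dt\le9M^3\,C(2M^3,\nu-1)\,E .
\]
Finally, $\norm{H(v)}\le\norm{\widehat H(v')}+M^2|H_i(v)|$. Integrating and using \eqref{eq:top} once more completes the induction.
\end{proof}

We now allow a plant that depends on time and state, and we account for the gates. The channels may have arbitrary clock offsets $s_i\in\R$.

\begin{theorem}\label{th:stage}
Let $\emptyset\neq Q\subseteq[1;n]$, $M,W\ge1$ and $0<\tau\le\infty$. Let $G:[0,\tau)\times(-1,1)^Q\times\R^Q\to\R^Q$ be such that $G(t,e,\cdot)$ is $M$-regular, $G(t,e,0)=0$, and
\begin{equation}\label{eq:Glip}
\norm{G(t,e,v)-G(\bar t,\bar e,v)}\le M(1+\norm v)\big(|t-\bar t|+\norm{e-\bar e}\big).
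\end{equation}
Let $e:[0,\tau)\to(-1,1)^Q$ be locally Lipschitz, with
\[
\dot e=G(t,e,v)+d,\qquad v_i=\psi_i(t+s_i,e_i),\qquad\norm{d(t)}\le W .
\]
Choose $j$ so large that
\begin{equation}\label{eq:level}
m_j\ge11(3n+1)M\,C(M,n),\qquad (m_j-1)!\ge W,\qquad\norm{e(0)}\le1-4^{-j}.
\end{equation}
Then $\norm{e(t)}<1-\frac34\,4^{-j}$ and $\norm{v(t)}\le2(m_j+n)!$ for all $t\in[0,\tau)$.
\end{theorem}

\begin{proof}
Drop the index $j$ from the parameters, and put
\[
C=C(M,n),\qquad b=(m-1)!,\qquad P=2\pi\Lambda^{-4},\qquad\rho_i(t)=4^j(1-|e_i(t)|).
\]
Then $c=mb$, $W\le b$ and $\rho_i(0)\ge1$. The first condition in \eqref{eq:level} implies $m\ge2M+2$ and $j\ge2$. Hence $\Lambda\ge(2j+2)!\ge\max\{720,\,2\pi4^j\}$. Suppose, for a contradiction, that there is a first time $T<\tau$ at which $\min_i\rho_i(T)=3/4$.

\smallskip\noindent\textit{Step (i): Bounds on $[0,T]$.}
By \eqref{eq:off}, all layers above $j$ vanish. Since $m_{j-1}+n=m-1$, the layers below $j$ contribute at most $2b$ in modulus to each $v_i$. Therefore
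\begin{equation}\label{eq:speed}
\norm v\le2(m+n)!,\qquad\norm{\dot e}+c\le(2M+2)(m+n)!\le\Lambda .
\end{equation}
It follows that, for $t,\bar t\in[0,T]$ with $|t-\bar t|\le P$,
\begin{equation}\label{eq:slow}
|\rho_i(t)-\rho_i(\bar t)|\le4^j\Lambda P\le\Lambda^{-2}.
\end{equation}

\noindent\textit{Step (ii): The gates are rarely in transition.}
Fix an interval $I=[t_0,t_0+P]\subseteq[0,T]$, and let $\theta_l(t)=2+\cos(\Lambda^4(t+s_l))$. The gate of channel $l$ equals $\chi(\Lambda^2[\theta_l(t)-\rho_l(t)])$. Define
\[
X=\big\{t\in I:\ |\theta_l(t)-\rho_l(t_0)|<2\Lambda^{-2}\text{ for some }l\in Q\big\}.
\]
For each $l$, the interval $I$ splits into at most three pieces on which $\theta_l$ is monotone. For $\alpha,\beta\in[0,\pi]$,
\[
|\cos\alpha-\cos\beta|\ge2\sin^2\frac{\alpha-\beta}2\ge\frac{2(\alpha-\beta)^2}{\pi^2}.
\]
On each piece, the inequality for $l$ in the definition of $X$ thus holds on an interval of length at most $\sqrt2\,\pi\Lambda^{-5}\le P/\Lambda$. Consequently, $X$ has measure at most $3nP/\Lambda$, and $I\setminus X$ consists of at most $3n+1$ compact intervals.

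Let $J$ be one of these intervals. By continuity, $\theta_l(t)-\rho_l(t_0)$ is either at least $2\Lambda^{-2}$ throughout $J$ or at most $-2\Lambda^{-2}$ throughout $J$. By \eqref{eq:slow}, the gate of channel $l$ equals $1$ on $J$ in the first case and $0$ in the second. Let $A=A(J)$ be the set of channels in the first case.

\smallskip\noindent\textit{Step (iii): A channel near the boundary does not move outward over a period.}
Suppose that $\rho_i(t_0)\le7/8$. Since $\theta_i\ge1$, we have $i\in A(J)$ for every $J$. Define $\eta_l(t)=|e_l(t)|+c(t+s_l)$ on $I$. These functions are $\Lambda$-Lipschitz by \eqref{eq:speed}.

Fix $J$. For $l\in A$, the error $e_l$ does not vanish on $J$, by \eqref{eq:off}, so it has a constant sign $\sigma_l$ there. Set $\tilde v_l=K_l\sin(\omega_l\eta_l)$ for $l\in A$, and $\tilde v_l=0$ otherwise. Then $\norm{v-\tilde v}\le2b$ on $J$. Define
\[
H_l(\xi)=\sigma_l\,G_l\big(t_0,e(t_0),(\xi,0)\big)+c,\qquad l\in A,\quad\xi\in\R^A,
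\]
where $(\xi,0)$ is the extension of $\xi$ by zeros. The map $H$ is $M$-regular, and $\norm{H(0)}=c$. On $J$ we have $\dot\eta_A=H(\tilde v_A)+\tilde d$, where \eqref{eq:Glip} and \eqref{eq:speed} give
\[
\norm{\tilde d}\le W+2Mb+M(1+\Lambda)^2P\le4Mb .
\]
By Lemma \ref{lem:multi},
\[
\int_J|\dot\eta_i|\,dt\le C\big(\Lambda^{-4}+P+4MbP\big)+4MbP\le10\,CMbP .
\]
The set $X$ contributes at most $\Lambda\cdot3nP/\Lambda=3nP$ to $\int_I|\dot\eta_i|$. Adding all contributions and using \eqref{eq:level}, we find
\[
|e_i(t_0+P)|-|e_i(t_0)|=\int_I\dot\eta_i\,dt-cP\le\big[11(3n+1)CM-m\big]bP\le0 .
\]

\noindent\textit{Step (iv): Conclusion.}
Over one period, $\rho_i$ does not decrease if it starts at or below $7/8$. In any case, it decreases by at most $\Lambda^{-2}$. By induction, $\rho_i\ge7/8-\Lambda^{-2}$ at all multiples of $P$ in $[0,T]$. Then \eqref{eq:slow} gives $\rho_i(T)\ge7/8-2\Lambda^{-2}>3/4$ for every $i$, a contradiction. Hence $\min_i\rho_i>3/4$ on $[0,\tau)$, and \eqref{eq:speed} holds on this whole interval.
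\end{proof}

\begin{remark}
The level $j$ in \eqref{eq:level} belongs to the analysis only. The functions \eqref{eq:psi} do not depend on $M$ or $W$. The lower layers may act in harmful directions, but for layer $j$ they are just a bounded disturbance.
\end{remark}

\section{Controller Design}

We insert the functions $\psi_i$ into the backstepping-like scheme of \cite{BR14,DBJ}. Fix any offsets $s_i$, and write $\Psi(t,e)=\big(\psi_i(t+s_i,e_i)\big)_{i\in[1;n]}$.

\smallskip\noindent\textbf{Stage 1.} Let $r_1(t)$ be the center of $\mathbf B(t)$, and let $\Gamma_1(t)$ be the diagonal matrix of its half-widths. Set $e_1=\Gamma_1^{-1}(x_1-r_1)$ and $r_2=\Psi(t,e_1)$.

\smallskip\noindent\textbf{Stage $k$} ($k\in[2;N]$). Choose a diagonal matrix $\Gamma_k(t)$ whose diagonal entries are bounded, Lipschitz and bounded below by a positive constant, with $\Gamma_{k,ii}(0)>|x_{k,i}(0)-r_{k,i}(0)|$. Constant entries are allowed. Set $e_k=\Gamma_k^{-1}(x_k-r_k)$ and $r_{k+1}=\Psi(t,e_k)$.

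\smallskip
The complete law is
\begin{equation}\label{eq:law}
r_{k+1}=\Psi\big(t,\Gamma_k(t)^{-1}(x_k-r_k)\big),\quad k\in[1;N],\qquad u=r_{N+1}.
\end{equation}
Every operation in \eqref{eq:law} acts componentwise, so the law has the form required in Problem \ref{prob}.

\begin{theorem}\label{th:main}
Let system \eqref{eq:sys} satisfy Assumptions \ref{as:lip} and \ref{as:reg}, let a tube be given, and suppose that $\norm{e_k(0)}<1$ for all $k\in[1;N]$. For all bounded measurable disturbances, the closed loop \eqref{eq:sys}, \eqref{eq:law} has a unique solution on $\R_0^+$. The states are bounded, the input is bounded and Lipschitz in time, and
\[
\sup_{t\ge0}\norm{e_k(t)}<1,\qquad k\in[1;N].
\]
In particular, $y(t)\in\mathbf B(t)$ for all $t\ge0$. If the tube is an STT, the T-RAS task is satisfied.
\end{theorem}

\begin{proof}
\textit{Step (i): A maximal solution exists.}
The relations $x_1=r_1+\Gamma_1e_1$ and $x_k=\Psi(t,e_{k-1})+\Gamma_ke_k$ define a triangular change of coordinates that is smooth in the errors and locally Lipschitz in time. In these coordinates, the closed loop is a differential equation on $(-1,1)^{nN}$. Its right-hand side is measurable in $t$, locally bounded, and locally Lipschitz in the errors, uniformly on bounded time intervals. By \cite[Theorem 54]{Sontag}, it has a unique maximal solution, defined on some interval $[0,\tau)$.

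\smallskip\noindent\textit{Step (ii): The errors stay in a compact set.}
Regard each $r_k$ as a function of time along this solution. Suppose that $r_1,\dots,r_k$ are bounded and Lipschitz on $[0,\tau)$, which is true for $k=1$. We show that $\sup_{[0,\tau)}\norm{e_k}<1$ and that $r_{k+1}$ is bounded and Lipschitz.

All errors have norm less than one, so $x_1,\dots,x_k$ are bounded. By \eqref{eq:sys}, the states $x_1,\dots,x_{k-1}$ are Lipschitz. Hence
\[
\zeta(t,e)=\big(x_1(t),\dots,x_{k-1}(t),\ r_k(t)+\Gamma_k(t)e\big)
\]
is Lipschitz on $[0,\tau)\times(-1,1)^n$ and takes values in a compact subset of $\Y\times\R^{n(k-1)}$. Define
\[
G(t,e,v)=\Gamma_k(t)^{-1}\big[F_k(\zeta(t,e),v)-F_k(\zeta(t,e),0)\big].
\]
Multiplication by the diagonal matrix $\Gamma_k^{-1}$ preserves regularity, up to a change of constant that is uniform in $t$. So, by Assumptions \ref{as:lip} and \ref{as:reg}, $G$ satisfies the hypotheses of Theorem \ref{th:stage} for some $M$.

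With $v=r_{k+1}=\Psi(t,e_k)$, we have $\dot e_k=G(t,e_k,v)+d$, where
\[
\Gamma_kd=\big[F_k(z_k,x_{k+1})-F_k(z_k,v)\big]+F_k(z_k,0)+w_k-\dot r_k-\dot\Gamma_ke_k .
\]
The difference $x_{k+1}-v$ equals $\Gamma_{k+1}e_{k+1}$ for $k<N$ and zero for $k=N$. It is bounded, and $F_k(z_k,\cdot)$ is uniformly Lipschitz, so the bracket is bounded. The remaining terms are bounded as well. Theorem \ref{th:stage} now shows that $\sup\norm{e_k}<1$ and that $v$ is bounded. Then $\dot e_k$ is bounded. Since $\Psi$ is Lipschitz on $\R\times[-a,a]^n$ for $a<1$, the function $r_{k+1}$ is Lipschitz. This completes the induction.

\smallskip\noindent\textit{Step (iii): The solution is global.}
The errors remain in a compact subset of $(-1,1)^{nN}$, so $\tau=\infty$ by \cite[Proposition C.3.6]{Sontag}. The other assertions follow from Step (ii), since $u=r_{N+1}$.
\end{proof}

For first-order systems, the lack of information costs little in amplitude when the disturbance is large.

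\begin{corollary}\label{cor:amp}
In Theorem \ref{th:main}, let $N=1$, and fix the system, the tube and the initial state. There is a constant $C_0$ such that, for every $\bar w\ge2$ and every disturbance bounded by $\bar w$,
\[
\sup_{t\ge0}\norm{u(t)}\le C_0\,\bar w\,(\ln\bar w)^{2n+2}.
\]
Conversely, for a constant disturbance of norm $\bar w$, every input that keeps the output in the tube for all time satisfies $\sup_t\norm{u(t)}\ge\bar w/C_0-C_0$.
\end{corollary}

\begin{proof}
For $k=N=1$, the constant $M$ in Step (ii) does not depend on the disturbance, and we can take $W=C_1\bar w$ with a fixed $C_1$. Let $j$ be the least level satisfying \eqref{eq:level}. If $j$ is already the least level satisfying the first and third conditions, the input bound $2(m_j+n)!$ is a fixed constant. Otherwise, level $j-1$ violates the second condition, so $(m_j-n-2)!<W$. Then $m_j=O(\ln\bar w)$ and $2(m_j+n)!\le2W(m_j+n)^{2n+2}$.

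For the converse, the output is bounded, so the time average of $F_1(x_1,u)$ tends to $-w_1$. On the tube, $\norm{F_1(x_1,u)}\le C_2(1+\norm u)$ for some constant $C_2$. The lower bound follows.
\end{proof}

\begin{remark}
The offsets $s_i$ are arbitrary, so the clocks of the channels need a common rate but no common origin. The sum in \eqref{eq:psi} may also start at any index $j_0$. The proofs are unchanged if we take $j\ge j_0$. For $N=1$, the input can therefore be made zero wherever $\norm{e_1}\le a$, for any prescribed $a<1$.
\end{remark}

\section{Limits of Decentralized Tube Control}

To examine Assumption \ref{as:reg}, consider the system
\begin{equation}\label{eq:int}
\dot x=gu+w,\qquad g\in\R^{n\times n}\text{ constant},
\end{equation}
with the tube $[-1,1]^n$. A standard requirement in decentralized control is that loops can be taken out of service \cite{CM}. We say that a control scheme has \emph{integrity} if the following holds for every nonempty $Q\subseteq[1;n]$. When $u_i=0$ for all $i\notin Q$, the scheme ensures $\norm{x_Q(t)}<1$ for all $t\ge0$, for every initial state in $(-1,1)^n$ and every bounded disturbance.

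\begin{theorem}\label{th:integrity}
For system \eqref{eq:int}, the following statements are equivalent.
\begin{itemize}
\item[(a)] All principal minors of $g$ are nonzero.
\item[(b)] The law $u_i=\psi_i(t,x_i)$ has integrity.
\item[(c)] Some scheme has integrity. It may be centralized and dynamic, and it may know $g$, $Q$ and the entire disturbance.
\end{itemize}
\end{theorem}

\begin{proof}
The channels in service obey $\dot x_Q=g_{QQ}u_Q+w_Q$. Under (a), Theorem \ref{th:stage} applies with $G(t,e,v)=g_{QQ}v$. The maximal solution stays in a compact subset of $(-1,1)^Q$ and is therefore global, which gives (b). Clearly (b) implies (c).

If (a) fails, choose $Q$ and $p\ne0$ with $p^\top g_{QQ}=0$, and take $w_Q=p$. Then $\frac{d}{dt}p^\top x_Q=p^\top p$ for every input. So $x_Q$ leaves the tube and (c) fails.
\end{proof}

If integrity is not required, a centralized controller that knows $g$ needs only $\det g\ne0$. This is not true of memoryless decentralized laws, even if they are designed for the given $g$. The proof combines the classical obstruction from Liouville's formula with the Brunn--Minkowski inequality \cite{Gardner}, which states that nonempty compact sets $R,R'\subset\R^n$ satisfy
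\[
\operatorname{vol}(R+R')^{1/n}\ge\operatorname{vol}(R)^{1/n}+\operatorname{vol}(R')^{1/n}.
\]

\begin{theorem}\label{th:volume}
Let $g$ have zero diagonal, and let $u_i=\phi_i(t,x_i)$ with $\phi_i:\R_0^+\times(-1,1)\to\R$ locally Lipschitz. For every $x(0)\in(-1,1)^n$ and every $\varepsilon>0$, there is a measurable disturbance with $\norm{w(t)}\le\varepsilon$ for which the maximal solution of \eqref{eq:int} ends at a time $\tau\le1/\varepsilon$, with $\limsup_{t\to\tau}\norm{x(t)}=1$.
\end{theorem}

\begin{proof}
A maximal solution with finite $\tau$ cannot stay in a compact subset of the open cube. It therefore suffices to refute the assumption that all solutions with $\norm w\le\varepsilon$ exist on $[0,T]$, where $T=1/\varepsilon$. Let $R_t$ be the set of their values at time $t$.

\smallskip\noindent\textit{Step (i): Compactness.}
The admissible disturbances form a weak-$*$ sequentially compact subset of $L^\infty([0,T];\R^n)$. If $w^l\to w$ in this topology, then $\int_0^t(w^l-w)\to0$ uniformly in $t$. Gronwall's inequality, applied in a compact neighborhood of the solution for $w$, shows that the corresponding solutions converge uniformly. Hence the solution set is compact. Each $R_t$ is thus compact, and all of them lie in $[-a,a]^n$ for some $a<1$.

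\smallskip\noindent\textit{Step (ii): The undisturbed flow preserves volume.}
Replace the second argument of each $\phi_i$ by its projection onto $[-a,a]$. This does not change the solutions above. The field $f(t,x)=g\phi(t,x)$ is now bounded on $[0,T]\times\R^n$ and $L$-Lipschitz in $x$ for some $L$. Since $g_{ii}=0$, the component $f_i$ does not depend on $x_i$. Thus $f$ has zero divergence, and its flow $\Phi_{t,t+h}$ preserves volume. For Lipschitz $\phi_i$, this follows from Liouville's formula by mollifying each $\phi_i$ and passing to the uniform limit of the flows.

\smallskip\noindent\textit{Step (iii): The disturbance increases volume.}
Let $\xi$ be an undisturbed solution on $[t,t+h]\subseteq[0,T]$ with $\xi(t)\in R_t$, and let $\norm q\le\varepsilon_h:=\varepsilon/(1+Lh)$. The curve $s\mapsto\xi(s)+(s-t)q$ solves the disturbed equation for a disturbance of norm at most $(1+Lh)\norm q\le\varepsilon$. Hence
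\[
R_{t+h}\supseteq\Phi_{t,t+h}(R_t)+[-h\varepsilon_h,h\varepsilon_h]^n .
\]
The Brunn--Minkowski inequality gives $\operatorname{vol}(R_{t+h})^{1/n}\ge\operatorname{vol}(R_t)^{1/n}+2h\varepsilon_h$. Sum over a uniform partition of $[0,T]$ and let $h\to0$. This yields $2a\ge\operatorname{vol}(R_T)^{1/n}\ge2\varepsilon T=2$, a contradiction.
\end{proof}

\section{Case Study}

The following examples are analytical applications of the theorems.

\subsection{Strongly Coupled Channels}
Take \eqref{eq:int} with $g=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$ and $w=0$. At a point with $x_1=-x_2>0$, the barrier law of \cite{DBJ} returns $u=(-\beta,\beta)$, where $\beta>0$ increases with $x_1$. Then $\dot x=(\beta,-\beta)$, so the state moves outward and leaves the domain of that law in finite time. No choice of channel gains $d_1,d_2$ restores definiteness, because $g\operatorname{diag}(d_1,d_2)$ has diagonal entries $d_1,d_2$ and determinant $-3d_1d_2$. The principal minors of $g$ are $1$, $1$ and $-3$, so Theorem \ref{th:main} applies, with any locally Lipschitz drift and bounded disturbance added.

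More generally, almost every $n\times n$ matrix has all of its minors nonzero. For such a constant input matrix, the same law \eqref{eq:law} works under all $2^nn!$ permutations and polarity reversals of the actuators.

\subsection{Omnidirectional Robot}
The robot in \cite{DBJ} has position $(x_1,x_2)$, heading $x_3$, and dynamics $\dot x=g(x)u+w$ with
\[
g(x)=\begin{bmatrix}\cos x_3&-\sin x_3&0\\ \sin x_3&\cos x_3&0\\0&0&1\end{bmatrix}.
\]
Every principal minor equals $1$ or $\cos x_3$. Take $\Y=\mathbf B(t)=[-1,1]^2\times[\vartheta_L,\vartheta_U]$. If the cosine has no zero in $[\vartheta_L,\vartheta_U]$, then Theorem \ref{th:main} applies.

Suppose instead that $\cos\vartheta=0$ for some $\vartheta\in(\vartheta_L,\vartheta_U)$, and consider any locally Lipschitz law $u_i=\phi_i(t,x_i)$. Start at $x_3(0)=\vartheta$, and take $w_3(t)=-\phi_3(t,\vartheta)$ on $[0,1]$. This bounded disturbance holds the heading fixed, so the position obeys \eqref{eq:int} with zero diagonal. By Theorem \ref{th:volume} with $\varepsilon=1$, the law fails. Apart from zeros at the endpoints, Assumption \ref{as:reg} thus decides exactly which of these tubes such a law can enforce from all interior initial states under all bounded disturbances.

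\subsection*{Discussion and Comparison}
Table \ref{tab} summarizes the hypotheses of the closest methods for linear input dependence. The universal adaptive stabilizers admit every invertible matrix, but they are centralized and have memory. By Theorem \ref{th:volume}, no locally Lipschitz memoryless decentralized law can enforce tubes for that whole class.

\begin{table}[h]
\centering\small
\caption{Hypotheses on the input matrix.}\label{tab}
\begin{tabular}{lllcc}
\hline
Method & Condition & Must be known & Memoryless & Prescribed bounds\\
\hline
STT law \cite{DBJ} & definite & the sign & yes & yes\\
Funnel control \cite{BIR} & definite & nothing & yes & yes\\
Diagonal gains \cite{FF} & leading minors $\ne0$ & the matrix & yes & no\\
Adaptive \cite{BW,IL} & invertible & nothing & no & no\\
Law \eqref{eq:law} & principal minors $\ne0$ & nothing & yes & yes\\
\hline
\end{tabular}
\end{table}

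The generality of \eqref{eq:law} has a cost. Its frequencies are extremely large, and the proof assumes exact measurements and unlimited actuator bandwidth. The parameters were chosen for a short proof and are not proposed as a practical tuning. For $N\ge2$, the frequencies of one stage enter the amplitude needed at the next, so Corollary \ref{cor:amp} is restricted to $N=1$. Finally, the phrase ``almost every'' refers to constant matrices. A state-dependent minor can cross zero in a way that survives perturbation, as it does for the robot.

\section{Conclusion and Future Work}

For square pure-feedback systems with unconstrained inputs and nonvanishing principal minors, one explicit memoryless decentralized law enforces any given STT without a model, a disturbance bound or a known sign. For integrators with a constant input matrix, it has integrity whenever any controller has.

Three questions remain. The proof uses time both to move the waves and to sweep the gates, and we do not know whether continuous functions of the normalized errors alone can give the same guarantee. Without the integrity requirement, we have not classified the invertible matrices that have a vanishing principal minor. It is also open how much bandwidth a law with this guarantee must use.

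\end{document}
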